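# A short proof of Bayes factor consistency in regression problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the theorems of Rousseau and Choi (2012) on uniform consistency of the Bayes factor. Their general theorem under the null model is reduced to one entropy inequality. For the partially linear model, where most of the difficulty lies, we integrate out the parametric component and bound what remains using polar coordinates and a union bound. No posterior contraction rate, Hellinger test or small ball estimate is needed. In particular, the small ball conditions are replaced by the necessary condition that the nonparametric prior gives no mass to the null model. We also show that a boundedness assumption, used tacitly in the original proof, cannot be omitted.

*Keywords*: Bayes factor, Kullback-Leibler divergence, Model selection, Partially linear models, Uniform consistency

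## 1 Introduction

Let $y^n$ be a vector of observations, not necessarily independent or identically distributed, and consider two dominated models with their priors,
$$
\mathcal M_0=\{p^n_\theta,\ \theta\in\Theta,\ \pi_0\},\qquad \mathcal M_1=\{p^n_\lambda,\ \lambda\in\Lambda,\ \pi_1\}.
$$
The marginal densities and the Bayes factor (Jeffreys, 1961) are
$$
m_0=\int p^n_\theta\,d\pi_0(\theta),\qquad m_1=\int p^n_\lambda\,d\pi_1(\lambda),\qquad B_{01}=\frac{m_0(y^n)}{m_1(y^n)}=\frac1{B_{10}}.
$$
The Bayes factor is *consistent* if $B_{01}$ tends in probability to infinity under $\mathcal M_0$ and to zero under $\mathcal M_1$. For nested models the first requirement is the harder one, since both models then fit the data.

Dass and Lee (2004) treated a point null against a nonparametric alternative. For composite nulls, arguments of Doob's type give consistency at almost every parameter (see Kleijn, 2016). Ghosal et al. (2008) and McVinish et al. (2009) reached every null parameter, for i.i.d. data, in two stages. They found a rate at which the posterior of $\mathcal M_1$ contracts, and then bounded from above the prior mass of a ball of that radius. Chib and Kuffner (2016) review this method. Chatterjee et al. (2017) identify the limit of $n^{-1}\log B_{01}$, but a zero limit leaves the nested case undecided.

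For partially linear regression, Choi et al. (2009) analysed an explicit Bayes factor under a trigonometric series prior. Rousseau and Choi (2012), cited below as RC, extended the two-stage method to non-i.i.d. data (their Theorems 1 and 2) and applied it to the partially linear model with general priors (their Theorems 3 and 4). Our comparisons refer to that preprint. We have not consulted the later journal article, Choi and Rousseau (2015).

This note proves all four theorems, under the same numbers. The principal simplification concerns Theorem 4, for which we know of no earlier proof that avoids the two stages. We replace both by the bound
$$
B_{10}\ \le\ C\int\left(\frac{|Qy^n|}{|Q(y^n-f^n)|}\right)^{n-p-2}d\pi_f(f),
$$
valid with high probability, in which $Q$ takes least squares residuals and $f^n$ lists the values of the nonparametric component. For $f$ near the null model the integrand has mean at most 3 on a likely event. It is therefore enough that such $f$ have small prior mass, and no rate is involved.

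Section 2 treats the general theorems and Section 3 the partially linear model. Section 4 compares the arguments. Section 5 proves Theorem 4, and Section 6 shows that two of its hypotheses cannot be dropped.

## 2 General theorems

We start with data generated by $\lambda_0\in\Lambda_0\subset\Lambda$. The following are assumptions A1, A2-2 and A2-3 of RC. Their A2-1 is not needed.

**Assumption A1.** For some $\epsilon_n\to0$, $\ \sup_{\lambda_0\in\Lambda_0}P^n_{\lambda_0}[m_1<e^{-n\epsilon_n^2}p^n_{\lambda_0}]\to0$.

**Assumption A2.** There are $a>0$ and, for each $\lambda_0\in\Lambda_0$, sets $\Theta_n\subset\Theta$ and tests $\phi_n$ such that
$$
\sup_{\lambda_0\in\Lambda_0}E^n_{\lambda_0}\phi_n\to0,\qquad \pi_0(\Theta_n^c)\le e^{-an},\qquad \sup_{\theta\in\Theta_n}E^n_\theta(1-\phi_n)\le e^{-an}.
$$

**Theorem 1.** *Under A1 and A2, for all $0<\delta<a$ and $\epsilon>0$,*
$$
\sup_{\lambda_0\in\Lambda_0}P^n_{\lambda_0}[e^{\delta n}B_{01}>\epsilon]\to0 .
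$$

*Proof.* This is the usual change of measure, as in RC. On the event $G=\{e^{\delta n}B_{01}>\epsilon,\ m_1\ge e^{-n\epsilon_n^2}p^n_{\lambda_0}\}$ we have $p^n_{\lambda_0}\le\epsilon^{-1}e^{n(\delta+\epsilon_n^2)}m_0$. Since $\int(1-\phi_n)m_0\le2e^{-an}$,
$$
P^n_{\lambda_0}(G)\le E^n_{\lambda_0}\phi_n+2\epsilon^{-1}e^{n(\delta+\epsilon_n^2-a)}\to0
$$
uniformly. Now apply A1. □

Next let the data be generated by $\theta_0$ in a compact set $K\subset\Theta$. Write $KL$ for the Kullback-Leibler divergence and $S_n=\{\theta:KL(p^n_{\theta_0},p^n_\theta)\le1\}$.

**Assumption B1.** For some $k_0>0$, which may depend on $\theta_0$, $\ \liminf_n\inf_{\theta_0\in K}n^{k_0/2}\pi_0(S_n)>0$.

**Assumption B2.** There are sets $A_n=A_n(\theta_0)\subset\Lambda$ such that
$$
\sup_{\theta_0\in K}E^n_{\theta_0}\pi_1(A_n^c\mid y^n)\to0,\qquad \sup_{\theta_0\in K}n^{k_0/2}\pi_1(A_n)\to0 .
$$

RC require in addition a second moment bound in the definition of $S_n$, and take $A_n$ to be a ball.

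The next lemma combines the entropy inequality behind Fano's lemma with the convexity of $KL$. Lower bounds for marginal densities that avoid second moments are known; compare Ghosal and van der Vaart (2017, Chapter 6).

**Lemma 1.** *Let $P$ have density $p^*$, let $g$ be a probability density, and let $m=\int p_t\,d\pi(t)$ be a mixture of densities. If $KL(p^*,p_t)\le\kappa$ on a set $S$ with $\pi(S)>0$, then for all $s>0$,*
$$
P[g>sm]\le\frac{\kappa+\log2}{\log\{1+s\pi(S)\}}.
$$

*Proof.* Let $\bar p=\pi(S)^{-1}\int_Sp_t\,d\pi(t)$. By convexity of $KL$ and Jensen's inequality,
$$
E\log\Big(1+\frac g{\bar p}\Big)=KL(p^*,\bar p)+E\log\frac{\bar p+g}{p^*}\le\kappa+\log2 .
$$
Since $g>sm$ implies $g/\bar p>s\pi(S)$, Markov's inequality gives the claim. □

**Theorem 2.** *Under B1 and B2, $\ \sup_{\theta_0\in K}P^n_{\theta_0}[B_{10}>\epsilon]\to0$ for all $\epsilon>0$.*

*Proof.* Let $g=\pi_1(A_n)^{-1}\int_{A_n}p^n_\lambda\,d\pi_1(\lambda)$. Bayes' formula gives $m_1\,\pi_1(A_n\mid y^n)=\pi_1(A_n)\,g$, so $m_1\le2\pi_1(A_n)g$ unless $\pi_1(A_n^c\mid y^n)>1/2$. By Lemma 1 with $m=m_0$,
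$$
P^n_{\theta_0}[B_{10}>\epsilon]\le2E^n_{\theta_0}\pi_1(A_n^c\mid y^n)+\frac{1+\log 2}{\log\{1+\epsilon\,\pi_0(S_n)/(2\pi_1(A_n))\}} .
$$
Both terms tend to zero uniformly on $K$. □

## 3 The partially linear model

Consider
$$
y_i=\alpha+\beta^td_i+f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n. \tag{3.1}
$$
The pairs $(d_i,x_i)\in[-1,1]^p\times[0,1]^q$ are i.i.d. with law $\mu$, where $E\,d=0$ and $E\,dd^t$ is positive definite. The noise $\xi\sim\mathcal N(0,I_n)$ is independent of the design. Densities are joint densities of design and responses with respect to $\mu^n\otimes\text{Lebesgue}$.

Write $\gamma=(\alpha,\beta)$ and $\theta=(\gamma,\sigma)\in\Theta=\mathbb R^{p+1}\times(0,\infty)$. The two models are as follows.

- Under $\mathcal M_0$, $f=0$ and $\theta$ has a continuous positive prior density $\pi_0$.
- Under $\mathcal M_1$, $\lambda=(\theta,f)$ has prior $\pi_p(\theta)\,d\theta\,d\pi_f(f)$, where $\pi_p$ is continuous and positive and $\pi_f$ is a prior on square integrable functions of $x$.

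Let $\|\cdot\|$ be the norm of $L^2(\mu)$ and $|\cdot|$ the Euclidean norm. Put $z=(1,d^t)^t$, let $Z$ be the matrix with rows $z_i^t$, and let $Q$ project onto the orthogonal complement of its columns. Define
$$
f^n=(f(x_i))_{i\le n},\qquad e=Q\xi,\qquad \nu=n-p-1,\qquad H(f)=\min_\gamma\|f-z^t\gamma\|^2 .
$$
Since $Z^tZ/n$ has a positive definite limit, $Z$ has full rank with probability tending to one, and we work on that event. Given the design, $e$ is then standard normal in the $\nu$-dimensional range of $Q$. The law of large numbers, applied to $|f^n|^2$, $Z^tf^n$ and $Z^tZ$, gives
$$
|Qf^n|^2/n\to H(f)\quad\text{almost surely}. \tag{3.2}
$$

Throughout, $K\subset\Theta$ is compact, and $\sigma_-$ and $\sigma_+$ are the extreme values of $\sigma$ on $K$. *With high probability* means with probability tending to one uniformly over the true parameters considered.

### 3.1 Consistency under $\mathcal M_1$

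**Theorem 3.** *Let $\mathcal C$ be a class of functions with $h=\inf_{f_0\in\mathcal C}H(f_0)>0$ and*
$$
\inf_{f_0\in\mathcal C}\pi_f(\|f-f_0\|<\eta)>0\quad\text{for every }\eta>0. \tag{3.3}
$$
*Then there is $\delta>0$ such that $\ \sup_{\lambda_0\in K\times\mathcal C}P^n_{\lambda_0}[B_{01}>e^{-\delta n}]\to0$.*

RC assume $\inf_{f_0}\pi_f(\|f-f_0\|\le\epsilon_n)\ge e^{-cn\epsilon_n^2}$ with $\epsilon_n\to0$, which implies (3.3). As in their proof, $\theta_0$ ranges over a compact set. Halving $\delta$ gives their form of the conclusion. Their tail condition (P0) on $\pi_0$ is not needed.

*Proof.* We first show that $|Qf_0^n|^2\ge nh/4$ with high probability. By (3.3), any family of disjoint balls of a given radius with centres in $\mathcal C$ is finite. Hence $\mathcal C$ contains a finite $\eta$-net $\{f_j\}$ for each $\eta>0$. By (3.2), $\min_j|Qf_j^n|\ge\frac34\sqrt{nh}$ with high probability. If $\|f_0-f_j\|\le\eta$, Markov's inequality gives $|f_0^n-f_j^n|\le\frac14\sqrt{nh}$ except with probability $16\eta^2/h$. As $\eta$ is arbitrary, the claim follows.

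We bound $m_0$ by the maximized likelihood, a familiar device (see Walker and Hjort, 2001):
$$
\frac{m_0}{p^n_{\lambda_0}}\le\frac{\sup_\theta p^n_\theta}{p^n_{\lambda_0}}=\left(\frac{|Qy^n|^2}{n\sigma_0^2}\right)^{-n/2}e^{(|\xi|^2-n)/2}.
$$
Here $Qy^n=Qf_0^n+\sigma_0e$, and $\zeta=\langle e,Qf_0^n\rangle/|Qf_0^n|$ is standard normal given the design. Using $t^2+2\zeta t\ge t^2/2-2\zeta^2$ with $t=|Qf_0^n|/\sigma_0$, we obtain, uniformly,
$$
\frac{|Qy^n|^2}{n\sigma_0^2}\ge\frac{|e|^2-2\zeta^2}{n}+\frac{|Qf_0^n|^2}{2n\sigma_+^2}\ge1+\frac h{8\sigma_+^2}-o_P(1).
$$
Let $6\delta=\log\{1+h/(8\sigma_+^2)\}$. Since $|\xi|^2/n\to1$, we have $m_0\le e^{-2\delta n}p^n_{\lambda_0}$ with high probability.

Finally,
$$
\frac1nKL(p^n_{\lambda_0},p^n_\lambda)=\log\frac\sigma{\sigma_0}+\frac{\sigma_0^2-\sigma^2+\|z^t(\gamma-\gamma_0)+f-f_0\|^2}{2\sigma^2}. \tag{3.4}
$$
Given $\kappa>0$, this is at most $\kappa$ on $S=\{|\theta-\theta_0|<\eta,\ \|f-f_0\|<\eta\}$, for some $\eta>0$ independent of $\lambda_0$ and $n$. By (3.3) and the assumptions on $\pi_p$, $\inf_{\lambda_0}\pi_1(S)>0$. Lemma 1 with $g=p^*=p^n_{\lambda_0}$ yields
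$$
\limsup_n\ \sup_{\lambda_0}P^n_{\lambda_0}[p^n_{\lambda_0}>e^{\delta n}m_1]\le\kappa/\delta .
$$
As $\kappa$ is arbitrary, $m_1\ge e^{-\delta n}p^n_{\lambda_0}$ with high probability, and the theorem follows. □

**Remark 1.** RC define $\|\cdot\|$ by Lebesgue measure but use it to control averages over the design. Their hypothesis implies ours whenever $x$ has a bounded density. Some such link is needed in Theorem 3. Indeed, if $x$ takes two values, a prior on continuous functions vanishing at both can have full support in the Lebesgue $L^2$ space, yet $B_{01}=1$ when $\pi_p=\pi_0$.

### 3.2 Consistency under $\mathcal M_0$

Given sets of functions $\mathcal F_n$ and numbers $u_n>0$, let $N_n$ be the least number of Euclidean balls of radius $u_n\sqrt n$ that cover $\{f^n:f\in\mathcal F_n\}$.

**Condition (S).** There are $u_n\to0$ and measurable sets $\mathcal F_n$ such that
$$
\pi_f(\mathcal F_n^c)=o(n^{-1/2}),\qquad \log N_n=o_P(n).
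$$

**Theorem 4.** *Suppose that $\pi_p$ is bounded, that (S) holds, and that $\pi_f(H(f)=0)=0$. Then for every compact $K\subset\Theta$ and every $\epsilon>0$,*
$$
\sup_{\theta_0\in K}P^n_{\theta_0}[B_{10}>\epsilon]\to0 .
$$

The proof is given in Section 5. It uses none of the preceding theorems.

**Remark 2.** RC assume their condition (P1), namely (i) below together with (ii) or (iii). Here $u_n\to0$ and $t_n=\sqrt n\,u_n$. As usual for a contraction rate, it is understood that $t_n\to\infty$.

- (i) For some positive constants $C_1,c_1,\tau$, we have $\pi_f(|f^n|\le t_n)\ge C_1e^{-c_1t_n^2}$, $\ \pi_f(\mathcal F_n^c)=o(e^{-(2+c_1)t_n^2}u_n^{p+1})$, and $P[\log N_n>\tau t_n^2]\to0$.
- (ii) For all $a_1,b>0$ there is $a_2$ such that, for large $n$, $\pi_p(a_1u_n\le\sigma\le e^{a_2t_n^2},\ |\gamma|\le e^{a_2t_n^2})\ge1-e^{-bt_n^2}$. Also, for each $\epsilon>0$ there is $C>0$ with
$$
\pi_f\Big(\|f\|_\infty>Ct_n/\sqrt{\log t_n^2}\Big)+\pi_f\big(H(f)\le Cu_n^2\big)<\epsilon\,t_n^{-(p+2)} .
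$$
- (iii) For each $\epsilon>0$ there is $C>0$ such that $\pi_f(|Qf^n|\le Ct_n)\le\epsilon\,t_n^{-(p+2)}$ with probability tending to one.

Condition (i) implies (S), because $t_n^2=o(n)$ and $u_ne^{-2t_n^2}\le n^{-1/2}$. Each of (ii) and (iii) implies $\pi_f(H(f)=0)=0$. For (iii), use Fubini's theorem and the fact that $H(f)=0$ forces $Qf^n=0$ almost surely. Thus Theorem 4 covers both cases of the theorem of RC.

**Remark 3.** RC state boundedness for $\pi_0$ but not for $\pi_p$. They use it for $\pi_p$ after their (5.2), where the prior mass of a ball whose centre depends on $f$ is bounded by a multiple of its volume. Section 6 shows that their theorem is false if this assumption is omitted.

**Remark 4.** The convention of Remark 1 is immaterial for Theorem 4. Its proof uses square integrability only through (3.2), which also holds for finite measurable $f\notin L^2(\mu)$, with $H(f)=\infty$. To see this, suppose that $|Qf^n|^2/n$ is bounded along a subsequence. Restricting to observations with $|f(x_i)|\le L$, where $E[zz^t1_{|f|\le L}]$ is positive definite, shows that the least squares coefficients of $f^n$ are bounded along it. Then so is $|f^n|^2/n$, contrary to the law of large numbers.

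### 3.3 The case of Gaussian and series priors

Let $\pi_f$ be a centred Gaussian law on $C([0,1]^q)$ whose support contains some $f_1$ with $H(f_1)>0$. Let $g_1$ be the residual of $f_1$ after projection on the span of $z$ in $L^2(\mu)$. The variable $\int fg_1\,d\mu$ is a nondegenerate Gaussian under $\pi_f$, and it vanishes when $H(f)=0$. Hence $\pi_f(H(f)=0)=0$.

For (S) we use van der Vaart and van Zanten (2008, Theorem 2.1). If $\pi_f(\|f\|_\infty<v_n)\ge e^{-nv_n^2}$ and $nv_n^2\ge1$, it provides a set $\mathcal F_n$ with $\pi_f(\mathcal F_n^c)\le e^{-2nv_n^2}$ that is covered by at most $e^{12nv_n^2}$ uniform balls of radius $3v_n$. Centred balls have positive mass, so this applies to some $v_n\to0$ with $v_n\ge n^{-1/4}$, and (S) follows.

Now suppose instead that $f\in V_J$, where each $V_j$ is a fixed linear space of dimension at most $j$, and that $J$ and $\|f\|_\infty$ have finite prior means. Take
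$$
u_n=1/n,\qquad \mathcal F_n=\bigcup_{j\le n^{2/3}}\{f\in V_j:\|f\|_\infty\le n\}.
$$
Markov's inequality gives $\pi_f(\mathcal F_n^c)=O(n^{-2/3})$, and a volume comparison gives $\log N_n=O(n^{2/3}\log n)$. So (S) holds without any orthogonality. This covers spline series with these moments, a type of prior that RC mention for further study.

## 4 Discussion

The proof of Theorem 1 was already short, and we claim nothing new for it. In Theorem 2, one entropy inequality replaces a truncation, a Chebyshev bound and a double limit. In Theorem 3, the maximized Gaussian likelihood replaces the Birgé-Le Cam tests and the covering of $\Theta$.

The largest saving is in Theorem 4. The original proof derives a contraction rate from Hellinger entropy bounds over several ranges of $\sigma$. It then bounds the prior mass of a shrinking ball, passes from empirical to population norms by exponential inequalities, and invokes Theorem 2. None of these steps occurs below. Our argument does depend on Gaussian errors and on a prior that does not change with $n$, which is also the setting of RC.

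## 5 Appendix: Proof of Theorem 4

The following computation is of the kind used for Newtonian potentials: the singularity cancels the Jacobian of polar coordinates.

**Lemma 2.** *Let $e\sim\mathcal N(0,I_\nu)$ with $\nu\ge2$, and put $r(a)=(|e|/|e-a|)^{\nu-1}$. There is an absolute constant $C$ such that, for all $a\in\mathbb R^\nu$ and $\rho>0$,*
$$
E\big[r(a)1_{|e|\ge2|a|}\big]\le3,\qquad E\big[r(a)1_{|e|\le\rho}\big]\le C\rho .
$$

*Proof.* Let $\chi_\nu$ be the density of $|e|$ and $\omega$ the area of the unit sphere. The density of $e$ at $v$ is $\chi_\nu(|v|)/(\omega|v|^{\nu-1})$. In polar coordinates $v=a+tu$, with $du$ the uniform probability on the sphere, we get for any Borel set $D$
$$
E\big[r(a)1_{|e|\in D}\big]=\int\!\!\int_0^\infty(\chi_\nu1_D)(|a+tu|)\,dt\,du .
$$
Wherever $|v|\ge2|a|$,
$$
\frac{d|v|}{dt}=\frac{\langle v,v-a\rangle}{|v|\,|v-a|}\ge\frac{|v|-|a|}{|v|+|a|}\ge\frac13 .
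$$
Thus for $D=[2|a|,\infty)$ the inner integral is at most $3\int\chi_\nu=3$. For $D=[0,\rho]$, the ray meets the ball in a segment of length at most $2\rho$. Moreover $\max\chi_\nu=\chi_\nu(\sqrt{\nu-1})$ is bounded in $\nu$ by Stirling's formula. □

*Step 1: removing the parametric component.* We use the classical flat prior formulas for the linear model (Box and Tiao, 1973). Integrating over $\gamma$ and then over $\sigma$ gives
$$
I(v):=\int_\Theta p^n_\theta(v)\,d\theta=c_Z\,|Qv|^{1-\nu},\qquad v\in\mathbb R^n,
$$
where $c_Z$ depends only on $Z$. Hence
$$
m_1\le\|\pi_p\|_\infty\int I(y^n-f^n)\,d\pi_f(f).
$$
The same integration shows that, under $\theta_0$, a draw $(\tilde\gamma,\tilde\sigma)$ from the flat posterior $p^n_\theta(y^n)/I(y^n)$ can be written as
$$
\frac{\tilde\sigma}{\sigma_0}=\frac{|e|}T,\qquad \frac{\tilde\gamma-\gamma_0}{\sigma_0}=(Z^tZ)^{-1}Z^t\xi+\frac{|e|}T(Z^tZ)^{-1/2}W. \tag{5.1}
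$$
Here $T\sim\chi_{\nu-1}$ and $W\sim\mathcal N(0,I_{p+1})$ are independent of each other and of the data. The right-hand sides do not involve $\theta_0$, and they tend in probability to $1$ and $0$. So with high probability the flat posterior gives mass at least $1/2$ to a fixed compact neighbourhood $K'\subset\Theta$ of $K$. In that case $m_0\ge\frac12(\min_{K'}\pi_0)\,I(y^n)$.

Since $Qy^n=\sigma_0e$, we conclude that with high probability
$$
B_{10}\le C_K\int r(a_f)\,d\pi_f(f),\qquad a_f=Qf^n/\sigma_0, \tag{5.2}
$$
where $C_K=2\|\pi_p\|_\infty/\min_{K'}\pi_0$.

*Step 2: bounding the integral.* Fix $0<\delta<\sigma_-/4$. The event $\Omega_n=\{\sqrt n/2\le|e|\le2\sqrt n\}$ has probability tending to one. We cover the domain of integration in (5.2) by three sets, and apply Lemma 2 conditionally on the design.

(a) *Functions with $|Qf^n|\le\delta\sqrt n$.* On $\Omega_n$ we have $|e|\ge2|a_f|$. By Lemma 2 and Fubini's theorem, the mean on $\Omega_n$ of this part of the integral is at most
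$$
3\int P\big[|Qf^n|^2\le\delta^2n\big]\,d\pi_f(f)\le3\pi_f\big(H(f)\le\delta^2\big)+o(1).
$$
The last step uses (3.2) and dominated convergence.

(b) *Functions outside $\mathcal F_n$.* By Lemma 2 and (S), the mean on $\Omega_n$ of this part is at most $2C\sqrt n\,\pi_f(\mathcal F_n^c)\to0$.

(c) *Functions in $\mathcal F_n$ with $|Qf^n|>\delta\sqrt n$.* Let $v_1,\dots,v_{N_n}$ be the images under $Q$ of the centres of the covering balls. Put $M=\max_j|\langle e,v_j\rangle|/|v_j|$, with $0/0=0$. Given the design, $P[M>\eta\sqrt n]\le2N_ne^{-n\eta^2/2}$ for each $\eta>0$, so $M=o_P(\sqrt n)$ by (S).

For each $f$ in this set, some $v_j$ satisfies $|Qf^n-v_j|\le u_n\sqrt n\le(u_n/\delta)|Qf^n|$. Therefore
$$
\frac{\langle e,a_f\rangle}{|a_f|}\le\Big(1+\frac{u_n}\delta\Big)M+\frac{u_n}\delta|e|=o_P(\sqrt n),
$$
and this bound depends on neither $f$ nor $\theta_0$. Since $|a_f|>\delta\sqrt n/\sigma_+$, with high probability all these $f$ satisfy $\langle e,a_f\rangle\le|a_f|^2/4$. Then $|e-a_f|^2\ge|e|^2+|a_f|^2/2$, so that on $\Omega_n$
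$$
r(a_f)\le\Big(1+\frac{\delta^2}{8\sigma_+^2}\Big)^{-(\nu-1)/2}\to0 .
$$

If (5.2) holds and $B_{10}>\epsilon$, one of the three parts exceeds $\epsilon/(3C_K)$. Markov's inequality now gives
$$
\limsup_n\ \sup_{\theta_0\in K}P^n_{\theta_0}[B_{10}>\epsilon]\le\frac{9C_K}\epsilon\,\pi_f\big(H(f)\le\delta^2\big).
$$
As $\delta\downarrow0$, the last probability decreases to $\pi_f(H(f)=0)=0$. □

## 6 Appendix: On the hypotheses of Theorem 4

This section is not needed for the proofs above. As in RC, let $\pi_0$ be bounded.

*The condition $\pi_f(H(f)=0)=0$ is necessary.* If it fails, a set of functions of positive prior mass satisfies $f=z^t\gamma_f$ $\mu$-almost everywhere, with $\gamma_f$ in a bounded set. Translating $\gamma$ by $\gamma_f$, and using that $\pi_p$ is continuous and positive, gives $m_1\ge c\int_{K'}p^n_\theta\,d\theta$ almost surely for some $c>0$. By Step 1, $m_1\ge cI(y^n)/2\ge c\,m_0/(2\|\pi_0\|_\infty)$ with high probability. Thus $B_{01}$ is bounded in probability.

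*Boundedness of $\pi_p$ cannot be omitted, even under all of (i), (ii) and (iii).* Let $p=q=1$, with $d$ and $x$ independent and uniform. Let $g=1$ on $[0,1/2)$ and $g=-1$ on $[1/2,1]$. For each $j\ge1$, let $\pi_f$ give mass $2^{-j-1}$ to each of the functions $2^{-j}g$ and $j+2^{-j}g$. Set
$$
\pi_p=\tfrac12\psi_0+\sum_{j\ge1}2^{-j-1}\psi_j .
$$
Here $\psi_0$ is a standard normal density in $\gamma$ times an inverse gamma density in $\sigma$. For $j\ge1$, $\psi_j$ is a continuous density supported within distance $2^{-j}$ of $(\alpha,\beta,\sigma)=(-j,0,1)$. The sum is locally finite, so $\pi_p$ is continuous and positive.

Take $t_n=\log n$, and let $\mathcal F_n$ consist of the $2n$ atoms with $j\le n$. For large $n$,
$$
\pi_f(|f^n|\le t_n)\ge u_n/2,\qquad \pi_f(\mathcal F_n^c)=2^{-n},\qquad N_n\le2n,
$$
so (i) holds. Both atoms of index $j$ have $H(f)=4^{-j}$ and $|Qf^n|=2^{-j}|Qg^n|$, where $|Qg^n|^2/n\to1$. The small ball probabilities in (ii) and (iii) are therefore $O(u_n)=o(t_n^{-3})$, the latter with probability tending to one. The variables $\|f\|_\infty$, $|\gamma|$ and $1/\sigma$ have exponentially decreasing prior tails, and $\sigma$ has a polynomial tail. This gives the rest of (ii).

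Now let $\theta_0=(0,0,1)$ and $n=4^j$. The set $S=\operatorname{supp}\psi_j\times\{j+2^{-j}g\}$ has prior mass at least $1/(4n)$. On $S$ the regression function and $\sigma-1$ are $O(n^{-1/2})$, so $KL(p^n_{\theta_0},p^n_\lambda)=O(1)$ by (3.4). Lemma 1 then gives $m_1\ge n^{-5/4}p^n_{\theta_0}$ with probability tending to one.

On the other hand, by (5.1) the flat posterior density at $\theta_0$ is
$$
\frac{p^n_{\theta_0}(y^n)}{I(y^n)}=|e|\,\chi_{\nu-1}(|e|)\,\frac{\det(Z^tZ)^{1/2}}{2\pi}\exp\Big(-\frac{|\xi-e|^2}2\Big).
$$
Both $|e|-\sqrt\nu$ and $|\xi-e|$ are $O_P(1)$, and Stirling's formula gives $1/\chi_{\nu-1}(|e|)=O_P(1)$. The square root of the determinant is of order $n$. Hence $m_0\le\|\pi_0\|_\infty I(y^n)=O_P(n^{-3/2})\,p^n_{\theta_0}$. Along $n=4^j$ we obtain $B_{01}=O_P(n^{-1/4})$, although $\mathcal M_0$ is true.
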